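# Optimal Expansion Costs with Arbitrarily Small Delays on Two-Terminal Series-Parallel Railway Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In timetable-based railway network design, lines are expanded at minimum cost so that all trains arrive in time. We study two-terminal series-parallel networks in which all trains leave the source together and travel to the sink. A capacity bounds the number of trains on a line over the whole horizon, and there are no headway constraints. Even feasibility is strongly NP-hard in this setting.

For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm whose solution respects all capacities and costs no more than the optimum. No train is late by more than $\varepsilon$ times the largest allowed travel time. As a special case, we obtain a polynomial-time approximation scheme for min-max disjoint paths on series-parallel digraphs with any number of paths. The best earlier ratio known to us is logarithmic in that number.

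**Keywords:** Network Design, Railway Planning, Series-Parallel Graphs, Disjoint Paths, Approximation Schemes

## 1 Introduction

When infrastructure is derived from a long-term timetable, the planner has to decide which lines to expand. The two sides of this decision are not equally rigid. Construction is expensive and permanent, whereas a strategic timetable can often absorb a small delay. We therefore ask whether a small tolerance in the arrival times makes it possible to reach the optimal cost efficiently.

Sander et al. give an optimization model for timetable-based design in [15]. In [6], Friesen et al. prove NP-hardness on bipartite graphs and name approximation as the next goal. They also propose a pseudo-polynomial recursion for series-parallel graphs with a common departure time and capacities counted over the whole horizon. That recursion splits the available time at a series composition in the same way for all trains. This excludes feasible solutions, and the problem is in fact strongly NP-hard (see Section 4).

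With unit capacities, a common deadline and no expansions, the question becomes the min-max disjoint paths problem of Li et al. [13]: find $k$ arc-disjoint source-sink paths such that the longest is as short as possible. For constant $k$, Fleischer et al. give an FPTAS on acyclic digraphs [5]. For arbitrary $k$, a chain of groups of parallel arcs already contains makespan scheduling. For such chains, Hsu gives a 2-approximation [10], Das and Wiese a polynomial-time approximation scheme (PTAS) [4], and Grage et al. an efficient PTAS [9]. The closest work is by Bhaskar et al. [2]. They obtain an $O(\log k)$-approximation on series-parallel digraphs and transfer it to train routing with headways.

We replace this logarithmic factor by $1+\varepsilon$ on all two-terminal series-parallel digraphs. At the same time, we allow expansion costs and individual deadlines. The cost is at most the optimum, and every delay is at most $\varepsilon$ times the largest allowed travel time.

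The algorithm is a dynamic program over distributions of partial travel times. Storing a rounded distribution directly takes polylogarithmically many bits, which gives only quasi-polynomial time. Our main task is to show that, after rerouting, logarithmically many bits suffice. The central step is a regrouping result for very short parts of routes, which may occur on many different scales.

Several tools come from earlier work. We balance the decomposition as Brent does [3] and round along a forest as Lenstra et al. do [12]. The transitions adapt the halving method of Jansen and Rohwedder [11], and one proof uses the fixed-point argument for market equilibria [7]. Randomness and fixed points occur only in existence proofs.

Section 2 defines the problem and Section 3 presents the dynamic program. In Section 4 we state and prove the main results. Section 5 closes with open questions.

## 2 Problem definition and notation

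The network $G$ is a two-terminal series-parallel digraph. Each line $e$ has a travel time $tt_e$ and a capacity $c_e$. The capacity can be raised by $\tilde c_e$ at cost $k_e$. These numbers are nonnegative integers in binary encoding. The trains $v\in V$ are listed individually, each with an integer allowed travel time $T_v\ge1$. We put $T=\max_v T_v$.

**Definition 1.** A *solution* consists of a set of expanded lines and a source-sink route for each train, such that no line is used by more trains than its resulting capacity. It is *punctual* if the route of every train $v$ takes time at most $T_v$. The least expansion cost of a punctual solution is denoted by OPT, and it is infinite if there is none.

As in the series-parallel case of [6], we do not consider headways, connections or VIA-nodes.

Let $1/\varepsilon$ be a sufficiently large integer, and scale time so that $T=1/2$. Logarithms have base 2, and $a^+=\max\{a,0\}$. We fix an integer $\ell=\Theta(\log(\text{input size}))$ that exceeds a sufficiently large constant depending on $\varepsilon$, and put
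$$\eta=\varepsilon/\ell .$$
Thus time $2^{O(\ell)}$ is polynomial. We choose $\ell$ such that $|V|\le2^\ell$ and there are at most $\varepsilon2^\ell$ lines, including the dummy lines introduced below. We add $2^{-\ell}$ to the travel time of each of them, which lengthens a route by at most $\varepsilon$.

In bounds on travel times, $O(\cdot)$ hides absolute constants. In bounds on running times and description sizes, the constants may depend on $\varepsilon$.

## 3 Dynamic Programming Formulation

**Decomposition.** We write $G$ as an expression in which every line occurs once, using $+$ for parallel and $\cdot$ for series composition [16]. A route is determined by its set of lines, so we treat both operations as commutative. A *part* is an expression with at most one hole $\square$.

**Lemma 1.** After dummy lines with zero travel time and unlimited capacity are inserted in series, one can construct in polynomial time a tree of parts with levels $1,\dots,\ell$. Its leaves are the lines, all on level 1, and its root is $G$. Every inner node is

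- (a) $B\cdot\square$ or $A+B\cdot\square$, where the children $A,B$ have no hole,
- (b) the substitution $U[L]$ of its child $L$ into the hole of its child $U$, or
- (c) a copy of its only child.

*Proof.* A part with $n\ge2$ lines and no hole has a subexpression with between $n/3$ and $2n/3$ lines. We split it off by (b).

A part with a hole is a nest of steps $A\cdot\square$ and $A+\square$. Choose a step such that the steps outside it and those inside it each contain at most half of the lines. Isolate it by (b) and apply (a), writing $A+\square$ as $A+e\cdot\square$ with a dummy line $e$.

The sizes shrink geometrically every constant number of levels, so the depth is logarithmic. Copies fill the remaining levels. ∎

**Pieces.** The portion of a route inside a part is a *piece*. It is *open* if the route enters the hole and *closed* otherwise. Pieces are built from their children as follows.

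- In (a), a piece of $A$ gives a closed piece, and a piece of $B$ gives an open piece.
- In (b), a closed piece of $U$ gives a closed piece. An open piece of $U$ and a piece of $L$ together give a piece of the same type as the latter.
- In (c), pieces are copied.

A *routing* is a forest of pieces obeying these rules, with one root for each train. A train has at most one piece at each node. The pieces of one type at one node form a *bundle*. An *exchange* swaps two pieces of a bundle together with their descendants. Exchanges preserve the load of every line, and hence the cost.

**Atoms.** We give every piece $p$ a *value* $y(p)$. Its *input* $x(p)$ is the sum of the values of its children, or the travel time of its line on level 1. An *atom* is a set of pieces of one bundle with a common value $y$. It is of one of three kinds.

- In a *plain* atom, every input is at most $y$.
- In a *pooled* atom, every input is at most $\eta$ and the mean input is at most $y$.
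- A *narrow* atom has a base $b\ge0$, a step $\rho>0$ and an integer $K\ge1$ with $K\rho\le\eta$ and $y\in b+\rho\{0,\dots,K\}$. Every input is at most $b+K\rho$, and the mean of $\lceil(x(p)-b)^+/\rho\rceil$ is at most $(y-b)/\rho$.

A *certificate* is a routing with values in which every bundle is partitioned into atoms. It is *strict* if every pooled atom has mean input at most $y/(1+\ell^{-2})$. The *state* of a bundle lists the kinds, parameters, values and cardinalities of its atoms.

**Recovering the routes.** A value can be smaller than the true travel time of a piece. The next two lemmas correct this.

**Lemma 2.** Consider disjoint groups of objects, where the objects of a group have distinct owners. Each object carries a number, and the numbers in a group differ by at most $\omega$. For each group, let a doubly stochastic matrix reassign the objects fractionally to its owners. Then we can permute the objects within each group, in polynomial time, so that no owner's total exceeds its fractional total by more than $\omega$.

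*Proof.* The fractional amounts of a group form a point in the convex hull of the permutations of its numbers, a permutahedron. Consider the polytope of all choices of such points that give every owner its prescribed total. Compute a vertex by lexicographic linear programming.

Each chosen point lies in the relative interior of a face. This face is a product of smaller permutahedra, each distributing some of the numbers to some of the owners. Factors whose numbers are all equal need no rounding. In any other factor, a small amount can be moved between any two owners in both directions. Hence the incidence graph of these factors and the owners is a forest, since a cycle would contradict the choice of a vertex.

Root every tree at an owner. Each factor gives its smallest number to its parent and distributes the others arbitrarily. An owner's amount can increase only in its parent factor, and by at most $\omega$. ∎

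**Lemma 3.** From a certificate we can compute in polynomial time a routing with the same line loads, in which each train takes at most its root value plus $\varepsilon$.

*Proof.* Put $b=y$ for plain atoms and $b=0$ for pooled atoms. In every atom, the numbers $\max\{x(p),b\}$ differ by at most $\eta$ and have mean at most $y$.

Process the levels from the root downwards. On each level, apply Lemma 2 to the atoms with these numbers and uniform matrices. Afterwards a train's total input on this level exceeds its total value by at most $\eta$. This total input is its total value on the next lower level, or its travel time on level 1. The errors sum to $\ell\eta=\varepsilon$. ∎

**Transitions.** We call a family of states *compact* if it can be listed in time $2^{O(\ell)}$ and each of its states has

- at most $2^\ell$ pieces, all of value at least $2^{-\ell}$,
- $O(\ell)$ atoms, of which $O(\ell/\log\ell)$ are pooled, and
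- $\sum\log(K+1)=O(\ell)$, where the sum is over its narrow atoms.

**Lemma 4.** Let states from a compact family be given for the bundles of a node and of its children. In time $2^{O(\ell)}$, one can search for a way to assemble all pieces of the children into pieces that realize the states of the node. Every assembly found is valid. One is found whenever a valid assembly exists in which the node's pooled atoms satisfy the strict inequality.

*Proof.* A *column* specifies an atom of the node and one or two atoms of the children. It must obey the building rules and the bound on an individual input. We seek a multiset of columns subject to three kinds of rows.

- For every atom, an integer equation prescribes its cardinality. We give this row scale 1.
- For every narrow atom of the node, an integer row expresses its mean condition. Unit slack columns turn it into an equation. We give this row scale $K$.
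- For every pooled atom of the node, a real inequality bounds its total input.

After division by the scales, the integer part of each column has $1$-norm at most 4. By the theorem of Beck and Fiala [1], vectors of $1$-norm at most 1 can be signed so that their sum has maximum norm at most 2. Thus any multiset of columns splits into two whose scaled row sums are within 4 of one half of the total.

Split a solution recursively. At depth $i\le\ell$, the scaled row sums are within 8 of $2^{-i}$ times the scaled right-hand side. At depth $\ell$ they are at most 9. Another $O(\ell)$ halvings by cardinality lead to multisets with at most one column. So at every depth the integer row sums lie in a known set of $2^{O(\ell)}$ vectors.

We compute the reachable row sums from the bottom up by combining pairs. Each time, we round nonzero real sums up to a power of $1+\ell^{-4}$ and discard those above their bound. A real row has $O(\ell^5)$ possible values, so the tables have size $2^{O(\ell)}$. The total rounding factor is $(1+\ell^{-4})^{O(\ell)}\le1+\ell^{-2}$, which strictness absorbs. ∎

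**Recursion.** Given a compact family, we store a cheapest realization found for every node and every choice of states for its bundles. At a line $e$, we check the atom conditions directly. The cost is $0$, $k_e$ or infinite, according to the number of pieces. At an inner node, we minimize the sum of the children's costs over all states for which Lemma 4 finds an assembly.

This takes time $2^{O(\ell)}$. Every finite root entry with $|V|$ pieces yields a certificate. Conversely, if a strict certificate has all its states in the family, then the entry of its root state is at most its cost.

### 3.1 Robust Extension of the Model

Suppose that a fixed number of scenarios is given, each with its own trains, and that one expansion has to serve each scenario separately. We then store one choice of states per scenario and apply Lemma 4 to each scenario. The cost of a line is determined by its largest load. The running time remains $2^{O(\ell)}$.

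## 4 Complexity

Some delay is unavoidable, by a known reduction (compare [2]). Put three groups of $n$ parallel lines of capacity 1 in series, with travel times summing to $nT$. Routing $n$ trains within time $T$ is exactly Numerical 3-Dimensional Matching, which is strongly NP-complete [8]. Unless P = NP, this rules out a pseudo-polynomial exact algorithm, as well as a running time polynomial in $1/\varepsilon$ in Theorem 2 below.

A small example shows what the recursion of [6] misses. Put two pairs of parallel lines of capacity 1 in series, each pair with travel times 1 and 2. Two trains can arrive at time 3, but a common split of the time needs $2+2$.

Our structural result is the following.

**Theorem 1.** There are a compact family and an absolute constant $C$ with the following property. By exchanges and a choice of values, every routing with travel times at most $3/4$ can be turned into a strict certificate whose states lie in the family. The root value of each train exceeds its original travel time by at most $C\varepsilon$.

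We prove it in Sections 4.1–4.3. First we derive the main result.

**Theorem 2.** Fix $\varepsilon>0$. For the two-terminal series-parallel problem of Definition 1, a deterministic polynomial-time algorithm either correctly reports that no punctual solution exists, or returns a solution of cost at most OPT in which every train $v$ takes time at most $T_v+\varepsilon T$. The same holds for any fixed number of scenarios, with $T$ taken over all of them.

*Proof.* Run the recursion with the family of Theorem 1. Consider the root states with $|V|$ pieces that can be matched to the trains so that $v$ receives a value of at most $T_v+(C+1)\varepsilon$. This is checked by sorting. If OPT is finite, Theorem 1 shows that one of these states has cost at most OPT.

Take a cheapest one and apply Lemma 3. The delays are at most $(C+2)\varepsilon=2(C+2)\varepsilon T$, so it remains to rescale $\varepsilon$. For several scenarios, apply Theorem 1 and Lemma 3 to each of them and use Section 3.1. ∎

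**Corollary 1.** Min-max disjoint paths has a PTAS on two-terminal series-parallel digraphs, with the number of paths part of the input.

*Proof.* Use unit capacities, no expansions and a common bound $T$. A maximum flow computation detects whether the optimum is zero. Otherwise, binary search finds an integer $T$ for which the algorithm succeeds, while $T=1$ or it fails for $T-1$. This $T$ is at most the optimum. ∎

Bhaskar et al. also minimize the makespan of identical trains between one source and one sink under a uniform headway. They turn an $\alpha$-approximation for min-max disjoint paths into a $\max\{\alpha,1+\varepsilon\}$-approximation for that problem, and their reduction applies within series-parallel digraphs [2, Theorem 4.1 and Section 1.3]. So that problem has a PTAS on these graphs as well.

### 4.1 Regrouping of Small Items

This subsection concerns an arbitrary binary series-parallel expression tree with $2^{O(\ell)}$ nodes and at most $2^\ell$ trains. A train visits the root, both children of each series node it visits, and one child of each parallel node it visits. At each visited leaf it owns an *item* of positive size.

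Let $d_v(u)$ be the total size owned by train $v$ at or below node $u$. Its *length* is this quantity at the root. In an exchange, two trains that visit the same node swap everything they own at or below it.

**Proposition 1.** Suppose that all lengths are at most 1. Let some items with sizes in $[2^{-\ell},2\ell^{-3}]$ be declared *small*. Then there are exchanges, and a partition of the small items of each leaf into $O(\ell/\log\ell)$ groups, with the following property. If each small item is counted with the mean size of its group, every length exceeds its original value by at most $O(\ell^{-1/100})$.

For the proof, put $\gamma=\ell^{-1/50}$.

**Windows.** The *scale* of a small item is the ceiling of the logarithm of its size. There are at most $\ell$ scales. For a nonempty set $X$ of small items at one leaf, let $j$ be the lowest scale that carries at least an $\ell^{-4}$ fraction of the total size of $X$. The *window of $X$* consists of the items of $X$ of scale at least $j$, and $j$ is its *base*. It misses at most an $\ell^{-3}$ fraction of the total size of $X$.

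We will choose few windows at each leaf so that they contain almost all the small size of every train. We proceed in rounds and retire some trains after each round. The following notions refer to the unretired trains at the start of a round.

**Jobs.** A *chunk* of $v$ is a maximal visited node $u$ with $d_v(u)\le\gamma^4$. A chunk with $d_v(u)\le\gamma^5$, other than the root, is a *single job*.

From each of the at most $\gamma^{-5}$ longer chunks, we walk down the route of $v$. If both children of a series node have $d_v>\gamma^6$, they become *twin jobs* and the walk stops. At any other series node, a child with $d_v\le\gamma^6$ becomes a single job, and the walk continues in the other child.

The jobs of a train are disjoint, have length at most $\gamma^4$, and are children of series nodes. Its small items outside jobs have total size at most $\gamma^5+2\ell^{-3}\gamma^{-5}\le\gamma$.

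Let $\mathcal X$ be any set of single jobs of one train. Call $J\in\mathcal X$ *early* if the jobs of $\mathcal X$ whose parents are proper ancestors of the parent of $J$ have total length less than $\gamma^6$. Then
$$\text{the early jobs of }\mathcal X\text{ have total length at most }5\gamma.\tag{1}$$
Indeed, the parents of chunks lie on at most $\gamma^{-4}$ paths from the root. Along each, the early chunks total at most $\gamma^6+2\gamma^5$. Along each walk, the early jobs total at most $2\gamma^6$.

**Loose jobs.** A small item at leaf $\beta$ is *rare* if it lies outside the window of the set of all small items that unretired trains own at $\beta$. A *side node* of $\beta$ is a child of a series ancestor of $\beta$ that is not on the path to $\beta$. Every train visiting $\beta$ visits all its side nodes.

Draw an unretired owner $v'$ of a small item at $\beta$, with probability proportional to the size of that item. For a side node $u$, let $a_\beta(u)$ be a median of $d_{v'}(u)$. A median is at most twice the mean, so
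$$\sum_{u\text{ side node of }\beta}a_\beta(u)\le2.\tag{2}$$

The job of $v$ at $u$ is *undercut at $\beta$* if $v$ owns a rare item at $\beta$, the node $u$ is a side node of $\beta$, and $d_v(u)>2a_\beta(u)$. The job is *loose* if the items of $v$ at such leaves have total size at least $\gamma^7$. A train is *tight* if its loose jobs have total length at most $\gamma^3$.

**Lemma 5.** There are exchanges that shorten every non-tight train by at least $\gamma^3/4$. Each tight train receives items of total size at most $2\gamma^4$. Its jobs remain untouched, except for jobs of total length at most $2\gamma^4$.

*Proof.* Independently, each train $v'$ selects at most one leaf, with probability equal to the size of its small item there. It then selects one of the $\ell$ scales uniformly. Finally it selects a small item of that scale at that leaf, if there is one, with probability proportional to size.

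Call $v'$ *suitable* for a loose job of $v$ at $u$ if it selected the item of $v$ at a leaf $\beta$ where this job is undercut, and $d_{v'}(u)\le a_\beta(u)$. The scale of a rare item carries less than an $\ell^{-4}$ fraction of the small size at its leaf. So the expected number of suitable trains is at least $\gamma^7\ell^3/2$. By Chernoff's bound and a union bound, there is an outcome in which every loose job has more than $\gamma^{-4}$ suitable trains.

Assign the loose jobs of non-tight trains one by one to suitable trains whose assigned length is still below $\gamma^4$. This is possible because a train is suitable for the jobs of only one owner, and these total at most 1. Each train is assigned length at most $2\gamma^4$. In return it offers what it owns at the same nodes. Its offers lie at side nodes of its selected leaf and have total length at most $\gamma^4$.

A train has jobs of total length at most $\gamma^4$ at or below its offers. A job strictly above an offer contains the selected leaf, so there is at most one such job. Cancel the assignments of all these jobs.

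The remaining exchanges involve disjoint portions of every train, and we perform them all. Each exchanged job is replaced by less than half its length. A non-tight train therefore changes by at most $-(\gamma^3-2\gamma^4)/2+2\gamma^4\le-\gamma^3/4$. The claims about tight trains follow from the same bounds. ∎

**Lemma 6.** After these exchanges, one can choose $O(\sqrt\ell\,\gamma^{-8})$ windows at each leaf and permute untouched jobs among the tight trains so that the following holds. Each tight train becomes longer by at most $\gamma$, and its small items outside the chosen windows have total size $O(\gamma)$.

*Proof.* Let $F\ne\emptyset$ be the set of tight trains. Their small items outside untouched jobs have size $O(\gamma)$ per train and can be ignored.

A *class* $\lambda$ consists of the untouched jobs of $F$ at one node whose lengths round up to the same power $s_\lambda$ of $1+\gamma$. Fix an order on each class. Permuting jobs within classes lengthens a train by at most $\gamma$. For a choice $Z$ of windows, let $r_Z(J)$ be the total size of the small items of job $J$ outside them.

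We first prove a weighted version of the claim and then remove the weights.

*Step 1: a fractional assignment.* For a probability vector $\pi$ on $F$, put $w_v=\pi_v+1/|F|$. Let $w(\lambda)$ and $\bar w_\lambda$ be the total and the mean weight of the owners in class $\lambda$. Then $\sum_\lambda w(\lambda)s_\lambda\le4$.

Put $\Delta=\lceil\sqrt\ell\rceil$, and let $g$ range over the $O(\sqrt\ell)$ integer powers of $2^\Delta$ in $[2^{-\ell},2]$. For a class $\lambda$ and one of its owners $v$, define
$$h_{vg}=\min\Big\{1,\Big(\frac{w_v}{g}-1\Big)^+,\Big(\frac{\gamma g}{\bar w_\lambda}-1\Big)^+\Big\},\qquad \alpha_{vg}=\frac{h_{vg}}{\max\{1,\sum_{g'}h_{vg'}\}},\qquad n_g=\frac{w(\lambda)}{\gamma g}.$$
If $\alpha_{vg}>0$, then $g\le w_v$ and $1\le n_g\le|\lambda|$.

Identify the $i$-th job of the class with the interval $[i-1,i]$. For each $g$, train $v$ takes a share $\alpha_{vg}$ spread uniformly over $[0,n_g]$. It also takes the share $(1-\gamma)(1-\sum_g\alpha_{vg})$ of its own job.

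The spread shares use at most $\sum_{v,g}\alpha_{vg}\gamma g/w(\lambda)\le\gamma$ of any job. So in each class the shares form a matrix $D(\pi)$ with column sums at most 1 and row sums in $[1-\gamma,1]$. It depends continuously on $\pi$. Put
$$R_v(\pi,Z)=\sum_JD_{vJ}(\pi)\,r_Z(J).$$

If $\sum_g\alpha_{vg}<1$, then no $g$ lies in $[2\bar w_\lambda/\gamma,\,w_v/2]$, and so $w_v\le2^{\Delta+2}\bar w_\lambda/\gamma$. Call the job of $v$ in $\lambda$ *critical* if
$$w_v\in[\gamma\bar w_\lambda,\ 2^{\Delta+2}\bar w_\lambda/\gamma].$$
The *rank* of a weight $w$ is $\lceil\log w\rceil$. We say that $\lambda$ *touches* the $O(\sqrt\ell)$ ranks of the numbers in this interval.

*Step 2: windows for given weights.* A rank is *special* at leaf $\beta$ in either of two cases.

1. Among the classes at side nodes $u$ of $\beta$ with $s_\lambda\le4a_\beta(u)$, those touching the rank have $\sum s_\lambda\ge\gamma^6/2$.
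2. The rank is touched by a class with $s_\lambda\in[\gamma^6,2\gamma^4]$ at the sibling of a side node $u$ of $\beta$ with $a_\beta(u)\ge\gamma^6/2$.

By (2) and a geometric sum, all classes eligible in case 1 have $\sum s_\lambda\le16/\gamma$. By (2), there are $O(\gamma^{-8})$ classes in case 2. Hence $O(\sqrt\ell\,\gamma^{-8})$ ranks are special.

Let $\mathcal J_g$ consist of the first $\lceil n_g\rceil$ jobs of every class with $1\le n_g\le|\lambda|$. At each leaf, let $Z$ contain

- the window that defines the rare items,
- for each $g$, the window of the small items in jobs of $\mathcal J_g$, and
- for each special rank, the window of the small items in untouched jobs of tight trains of that rank.

We claim that, for an absolute constant $C'$,
$$\sum_vw_vR_v(\pi,Z)\le C'\gamma.\tag{3}$$

The shares belonging to $g$ put weight at most $w(\lambda)/n_g=\gamma g$ on each job of $\mathcal J_g$. These jobs have total length at most $8/(\gamma g)$. So each $g$ contributes at most $8\ell^{-3}$ to (3). The own-job shares with $w_v<\gamma\bar w_\lambda$ contribute at most $4\gamma$. Only the own-job shares of critical jobs remain.

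From each tight train $v$ we discard

- its loose jobs, of total length at most $\gamma^3$,
- the twins of its loose jobs, of total length at most $\gamma^{-2}\gamma^3=\gamma$,
- the early jobs of the set $\mathcal X$ of its untouched, critical, non-loose single jobs, and
- its items at leaves where non-loose jobs of $v$ of total length at least $\gamma^6/2$ are undercut.

The third set has length at most $5\gamma$ by (1). For the last set, sum over all leaves the item size of $v$ times the length of its non-loose jobs undercut there. By the definition of looseness, this sum is at most $\gamma^7$. So the last set has size at most $2\gamma$. In total, the discarded items contribute $O(\gamma)$ to (3).

Consider a remaining rare item of $v$ at leaf $\beta$, inside a critical job $J$. We show that the rank of $v$ is special at $\beta$.

Suppose that $J$ is single. As it is not early, jobs of $\mathcal X$ of total length at least $\gamma^6$ lie at side nodes of $\beta$. Those not undercut at $\beta$ total at least $\gamma^6/2$. Their classes satisfy $s_\lambda\le4a_\beta(u)$ and touch the rank of $v$, so case 1 applies.

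Suppose that $J$ is a twin. Its twin lies at a side node $u$, is longer than $\gamma^6$ and is not loose. It is therefore not undercut at $\beta$. Hence $a_\beta(u)\ge\gamma^6/2$, and case 2 applies.

Items that are not rare lie in the first window. The window of a special rank misses at most an $\ell^{-3}$ fraction, and weights of equal rank differ by a factor of at most 2. This proves (3).

*Step 3: removing the weights.* By continuity, the windows chosen for $\pi$ satisfy (3) with the bound $2C'\gamma$ in a neighbourhood of $\pi$. Take a finite subcover of the simplex, with window choices $Z_i$ and a subordinate partition of unity $\psi_i$. The functions
$$f_v(\pi)=\sum_i\psi_i(\pi)R_v(\pi,Z_i)-2C'\gamma$$
are continuous and satisfy $\sum_v\pi_vf_v(\pi)\le0$.

By Brouwer's theorem, the map $\pi\mapsto(\pi+f^+(\pi))/(1+\sum_vf_v^+(\pi))$ has a fixed point $\pi^*$. If some $f_v(\pi^*)$ were positive, then $f_v(\pi^*)$ would be positive on the whole support of $\pi^*$, a contradiction. So $f_v(\pi^*)\le0$ for every $v$.

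Let each leaf independently use its windows from $Z_i$ with probability $\psi_i(\pi^*)$, and call the result $Z$. A train has at most one job at or above any given leaf. Hence $R_v(\pi^*,Z)$ is a sum of independent terms in $[0,2\ell^{-3}]$, with mean at most $2C'\gamma$. By Chernoff's bound, some outcome has $R_v(\pi^*,Z)=O(\gamma)$ for all $v$.

Complete $D(\pi^*)$ to a doubly stochastic matrix in each class. This adds $O(\gamma)$ for each train. Finally, apply Lemma 2 to the classes with the numbers $r_Z(J)\in[0,\gamma^4]$. ∎

*Proof of Proposition 1.* In each round, apply Lemmas 5 and 6 and retire the tight trains. The other trains shrink by at least $\gamma^3/4$, so there are $O(\gamma^{-3})$ rounds. In the end, every length has grown by $O(\gamma)$, and every train has small size $O(\gamma)$ outside the windows. Each leaf has $O(\sqrt\ell\,\gamma^{-11})=O(\ell^{0.72})$ windows.

Fix a leaf. For each scale $j$ that is a base, let $S_j$ contain all small items of scale $j$. If another item lies in a window, add it to $S_j$ for the base $j$ of one such window. A window with base $j$ has at most $\ell^4$ times the total size of scale $j$, and there are at most $\ell$ windows. So the mean size in $S_j$ is at most $4\ell^5$ times the minimum.

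Sort $S_j$ increasingly, and let $m_i$ be the mean of its first $i$ sizes. Group the items by $\lfloor\log_{1+\gamma}m_i\rfloor$. This gives $O(\gamma^{-1}\log\ell)$ consecutive groups, and $O(\ell^{3/4})$ over all bases.

Let $d$ be the vector of sizes in $S_j$, and let $d'$ be the vector of the corresponding group means. If the group of item $i$ ends at $i'$, then the first $i$ entries of $d'$ have mean at most $m_{i'}\le(1+\gamma)m_i$. Thus, for every $i$, the sum of the $i$ smallest entries of $d'$ is at most that of $(1+\gamma)d$. By the standard characterization of weak majorization [14], some doubly stochastic matrix $P$ satisfies $Pd'\le(1+\gamma)d$. Lemma 2, applied to all sets $S_j$ at all leaves, realizes these reassignments up to an error of $2\ell^{-3}$.

The remaining small items lie outside all windows. Group them by powers of $\gamma^{-1/2}$. This gives $O(\ell/\log\ell)$ groups and adds $O(\gamma\cdot\gamma^{-1/2})=O(\ell^{-1/100})$ to each length. ∎

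### 4.2 Encoding of Short Pieces

We return to the tree of Lemma 1 and build the certificate of Theorem 1 gradually. A piece is *settled* once it has been placed in an atom. All children of a settled piece will be settled.

The value of an unsettled piece is its input plus a nonnegative *padding*, initially zero. The *length* of a train is now its root value. We only exchange pieces that have no settled parent, so existing atoms stay valid. The increases below sum to $O(\varepsilon)$, so all lengths stay below 1.

**Staircases.** We need a way to encode exact cardinalities with few bits. Suppose that each of at most $2^\ell$ pieces enters a queue at one of the cells $1,\dots,n$. We sweep the cells in order. If the queue has $P\ge1$ pieces, we place a uniformly random subset in the current cell. Its cardinality is the largest power of two not exceeding $\max\{1,P/2\}$.

Pieces left after cell $n$ *overflow*. Each presence of a piece in the queue at a cell is a *trial*. We call this procedure a *staircase*.

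**Lemma 7.** A staircase has the following properties.

1. Given the past, each trial succeeds with probability at least $1/4$. The total number of trials is always at most four times the number of pieces.
2. The cardinalities of the cells can be encoded with $O(n\log(2+\ell/n))$ bits.
3. Suppose that staircases are run successively on distinct bundles, and that each train takes part with at most $M$ pieces in total. Then in some outcome every train has at most $8M+64\ell$ trials.

*Proof.* At least a quarter of the queue is placed in each cell, which gives the first claim.

Let $h_i$ be 0 if cell $i$ is empty, and one plus the logarithm of its cardinality otherwise. Then $0\le h_i\le\ell+1$ and $h_{i+1}\ge h_i-1$. So $h_i+2i$ increases strictly, and there are at most $\binom{2n+\ell}{n}$ possible sequences.

By Chernoff's bound, $8M+64\ell$ trials of a train contain at most $M$ successes with probability at most $e^{-2\ell}$. A union bound gives the third claim. ∎

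**Lemma 8.** We can settle pieces so that every unsettled piece has value greater than $\tau=\ell^{-3}$, while each length grows by $O(\varepsilon)$. The atoms created in a bundle are described by $O(\ell)$ bits. They are $O(\ell)$ plain atoms and $O(\ell/\log\ell)$ pooled atoms, and the latter satisfy the strict inequality.

*Proof.* Divide the levels into $O(\log^2\ell)$ blocks of at most $\lceil\ell/\log^2\ell\rceil$ consecutive levels, and process the blocks from the bottom up. After a block with top level $h$, no piece above $h$ will be settled, and all unsettled pieces up to level $h$ will have value greater than $\tau$. No padding is used.

The *charged length* of a train is its total value on level $h$, with settled pieces counted $1+\varepsilon$ times. Before the first block, it is $1+\varepsilon$ times the travel time. It suffices to show that a block raises it by $O(\ell^{-1/100})$.

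*Step 1: labels.* Call a piece of the current block *tiny* if its value is at most $\tau$. The maximal tiny pieces of the block are *heads*. A head below the top level of the block is *inner*. Its parent has value greater than $\tau$, so a train has at most $2\ell/\tau$ inner heads.

The *rounded value* of an inner head is the least power of $1+\varepsilon$ that is at least its value and at least $\ell^{-5}$. Inner heads with the same bundle and rounded value receive a common label.

Now replace each node on the top level of the block by the expression
$$(\text{closed bundle})+(\text{open bundle})\cdot\square,$$
or by its closed bundle alone if it has no hole. This turns $G$ into an expression in which each of these bundles occurs once as a leaf. Exchanges in this expression reassemble the same top-level pieces into new routes.

The top-level pieces are the items. A tiny piece is a small item whose size is $1+\varepsilon$ times its value. The size of any other piece is its value, computed with the rounded values of its inner heads. Tiny pieces consist of pieces that were already charged. So the item sizes of a train total at most its charged length plus $O(1/\ell)$.

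Apply Proposition 1 and give each resulting group its own label. Every tiny piece inherits the label of its head. The number of labels present at a node is at most
$$O(\ell/\log\ell)+\lceil\ell/\log^2\ell\rceil\cdot O(\log\ell)=O(\ell/\log\ell).$$

*Step 2: ideal values.* A *cohort* $X$ is the set of pieces with one label in one bundle. On the lowest level of the block, its ideal value $\mu(X)$ is its mean value. On higher levels, $\mu(X)$ is its mean input when every child is counted with the ideal value of its own cohort. This preserves the total value of each label at each node. In particular, a cohort of heads has its mean value as its ideal value.

We claim that $\mu(X)=O(\ell\tau)$. At a node without a hole, a node of form (a), or a node on the lowest level, $\mu(X)$ is the actual mean and so at most $\tau$. Any other node is a nest $u_1[u_2[\dots u_r]]$ of nodes with holes of the last two kinds. Let $X_i$ be the open cohort of the same label at $u_i$, with $\mu(\emptyset)=0$. Induction over the substitutions gives
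$$\mu(X)\le\tau+\sum_i\mu(X_i),$$
where the term $\tau$ is needed only if $X$ is closed.

The sets of owners of $X_1,X_2,\dots$ are nested. Hence all $X_i$ with $2^{a-1}<|X_i|\le2^a$ lie within at most $2^a$ tiny pieces, and together they contribute at most $2\tau$ to the sum. There are at most $\ell+1$ values of $a$, which proves the claim.

For a cohort of inner heads, we now raise $\mu(X)$ to its rounded value.

*Step 3: settling.* Put $\zeta=1+\ell^{-2}$. We settle the cohorts level by level. We maintain that a cohort $X$ on the $i$-th level of the block has mean input at most $\zeta^{4i-4}\mu(X)$, and that all values assigned are at most $\eta/2$. In particular, all inputs are at most $\eta$.

Let $Y$ be the least power of $\zeta$ that is at least $\zeta^{4i-2}\mu(X)$. By Step 2 we have $Y=O(\ell^{-2})$, so $4Y\le\eta/2$. Split $X$ into at most two portions according to the bundles of the parents. A cohort of heads forms a single portion.

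Remove at most $\ell^{-4}|X|$ pieces so that the remaining cardinality has $O(\log\ell)$ significant binary digits. Take them from the larger portion, among pieces with input at most $4Y$. Markov's inequality provides enough such pieces. The remaining pieces have mean input at most $Y/\zeta$, and we make them a pooled atom of value $Y$. It is described by $O(\log\ell)$ bits.

All removed pieces of a bundle pass through one staircase. Its cells have the values $(\eta/2)(5/6)^j\ge2^{-\ell}$ with $j\ge0$, in increasing order. A piece enters at the first cell of value at least $4Y$. Each cell becomes a plain atom. The overflow becomes one further plain atom of value $\eta/2$, whose cardinality we store exactly. This takes $O(\ell)$ bits.

The expected value of a removed piece is at most
$$4Y\cdot\tfrac65\sum_{j\ge0}\big(\tfrac65\cdot\tfrac34\big)^j=48Y.$$
The bundle has only $O(\ell/\log\ell)$ cohorts. By Markov's inequality and a union bound, there is an outcome in which the removed pieces of every cohort have mean value at most $\ell Y$. Each portion of $X$ then has mean value at most $(1+2\ell^{-3})Y\le\zeta^{4i}\mu(X)$. The children of a cohort on the next level form entire portions, so the bound on its mean input follows.

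Finally, apply Lemma 2 to the cohorts of heads with uniform matrices. The numbers are the values, multiplied by $1+\varepsilon$ on the top level. Since $\zeta^{4\ell}=1+O(1/\ell)$, the charged length has grown by $O(\ell^{-1/100})$ in total. Every inner head now has at least its rounded value, so the unsettled pieces keep values greater than $\tau$. ∎

### 4.3 Encoding of Medium and Long Pieces

A *tip* is an unsettled piece with no unsettled child. After Lemma 8, each train has at most $\ell^3$ tips. We halve the bound on this number repeatedly.

**Lemma 9.** Let $t$ be an integer with $1/\varepsilon<t\le\lceil3\log\ell\rceil$, and suppose that each train has at most $8\cdot2^t$ tips. We can reduce this bound to $8\cdot2^{t-1}$ while each length grows by $O(t^{-2}+t^22^{-t})$. The new atoms are plain or narrow. In each bundle, their description length, their number and their sum $\sum\log(K+1)$ are all
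$$O\big(t^72^{-t}\ell+t^7\log\ell+\ell\,t^{-2}\log t\big).\tag{4}$$

*Proof.* Put $z=2^{-t}$ and $\sigma=t^{-2}$. Level $\ell$ and every $\lceil\sigma^2\ell\rceil$-th level below it are *checkpoints*. We classify the pieces once, at the start.

A piece is *active* if it is unsettled, has value at most $z$ and has at most four tips at or below it. A *head* is now a maximal piece among the active pieces on checkpoints. Heads in the same bundle receive a common label if their values round up to the same multiple of $\sigma z$. Their unsettled descendants inherit this label. The other active pieces are *free*.

A node sees $O(\sigma^{-3})$ labels, and a train has at most $8/z$ heads. On the path from a tip to the root, the active pieces form an initial segment, and the free ones come after its last checkpoint. So a train has $O(\sigma^2\ell/z)$ free pieces.

When we process a piece, we call it *ready* if its children are settled and its current value is at most $z$. Pieces that are not ready stay unsettled.

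*Step 1: labelled pieces.* Put
$$\omega=\min\{\eta,z\},\qquad n=\lceil z/\omega\rceil,\qquad K=\frac1{\sigma z},\qquad\rho=\frac\omega K.$$
We work from the bottom up. Let $X$ be the set of ready pieces with one label in one bundle. Let $q$ be the largest power of two not exceeding $\max\{1,|X|/(Kn)\}$.

For $i=1,\dots,n$, consider the pieces of $X$ with value in $((i-1)\omega,i\omega]$. Remove fewer than $q$ of them so that a multiple of $q$ remains. Round the remaining values up to multiples of $\rho$, take their mean, and round it up again. With this common value, the pieces form a narrow atom with base $(i-1)\omega$. Their mean has grown by at most $2\rho$.

At most $|X|/K$ pieces were removed. They pass through a staircase with cell values $\omega,2\omega,\dots,n\omega$. Each enters at the first cell that is at least its value. The cells become plain atoms. An overflowing piece stays unsettled and is padded to the value $(n+1)\omega>z$.

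The staircase costs at most $2\omega$ per trial. By Lemma 7, the total value of $X$ therefore grows by at most $10\rho|X|$ altogether.

A head has at most $4\ell$ labelled pieces at or below it. So the mean value of the heads of a label grows by at most $40\ell\rho\le40\sigma z$. A head also contains at most four maximal pieces that were newly settled or padded, each of value at most $3z$. Hence every head now has value at most $13z$.

Apply Lemma 2 to the heads, grouped by label, with uniform matrices. Compared with the start of the lemma, each length has then grown by at most
$$(8/z)\cdot41\sigma z+13z=O(\sigma+z).$$

For one label, we encode $q$ with $O(\log\ell)$ bits. The cardinalities of the narrow atoms, divided by $q$, are $n$ integers with sum at most $2Kn$. They and the values take $O(n\log K)=O(nt)$ bits. The staircase also takes $O(nt)$ bits, because $n\ge z\ell$. As $n\le1+z\ell/\varepsilon$, the $O(t^6)$ labels give the first two terms of (4).

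*Step 2: free pieces.* Again we work from the bottom up. The ready free pieces of each bundle pass through one staircase whose cell values are the positive multiples of $\delta=z/\lceil\sigma\ell\rceil$ up to $z$. The cells become plain atoms, and overflowing pieces are padded to $z+\delta$.

By Lemma 7, there is an outcome in which each length grows by
$$O\big(\delta(\sigma^2\ell/z+\ell)\big)=O(\sigma+z/\sigma).$$
These staircases give the last term of (4).

*Step 3: counting tips.* A current tip that was active now has value greater than $z$. A train has at most $1/z$ of these. Any other current tip has not changed its owner. At the start, it had value greater than $z$ or contained at least five tips. Tips are disjoint, so their total number is at most
$$\frac1z+\frac1z+\frac8{5z}\le\frac4z.$$
This is the claimed bound $8\cdot2^{t-1}$. ∎

*Proof of Theorem 1.* Apply Lemma 8, and then Lemma 9 for $t=\lceil3\log\ell\rceil,\dots,1/\varepsilon+1$. The increases in length sum to $O(\varepsilon)$, and the bounds (4) sum to $O(\ell)$.

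Each train now has at most $\kappa=8\cdot2^{1/\varepsilon}$ tips, and thus at most $\kappa\ell$ unsettled pieces. Treat them as in Step 2 of Lemma 9, with $z=1$ and $\delta=\varepsilon/(\kappa\ell)$. This takes $O(\ell)$ bits and atoms per bundle. By Lemma 7, there is an outcome in which each length grows by $O(\delta\kappa\ell)=O(\varepsilon)$. All lengths stay below 1, so no piece overflows or has a value above 1. Hence all pieces are settled.

We have obtained a strict certificate. Every state has a description of $O(\ell)$ bits in the formats given above, and these formats depend only on $\ell$ and $\varepsilon$. We list all such descriptions and keep the states with at most $2^\ell$ pieces and values at least $2^{-\ell}$. They form the required compact family. ∎

## 5 Conclusion and Outlook

We have studied two-terminal series-parallel networks with a common departure time and capacities counted over the whole horizon. There, any fixed positive tolerance relative to the largest allowed travel time suffices to reach the optimal expansion cost in polynomial time. Unless P = NP, the tolerance cannot be removed, and the running time cannot be polynomial in its reciprocal.

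The degree of the polynomial depends on $\varepsilon$ and the constants are large, so the algorithm is not meant for direct use. It remains open whether a running time of the form $f(\varepsilon)$ times a fixed polynomial is possible. Two further questions are whether Proposition 1 has an analogue for networks of bounded treewidth, and whether expansion costs can be combined with capacities that apply to shorter time intervals.
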